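\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\sectionprl}[1]{{\par\it #1.---}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Conservation laws set the speed limit for learning from gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluctuations of stochastic gradient descent reflect properties of the data, such as the label-noise level, that can be absent from the mean gradient.
A recent Fisher-information speed limit lets the weights acquire such properties at a rate bounded by a noise budget.
Here we determine how much of this budget a network can spend.
For small learning rates, and under a nondegeneracy condition, we prove that the usable part is an orthogonal projection fixed by the infinitesimal conservation laws of gradient flow.
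This gives a sharp speed limit, to which flat directions without a conservation law contribute nothing.
For scale-invariant networks, we also obtain the exact long-time acquisition rate, at any constant learning rate and from any initialization.
In normalized linear regression with whitened batches, this rate equals the entire noise budget: the information in the weights grows linearly forever, whereas without normalization it stays bounded.
\end{abstract}

\maketitle

\sectionprl{Introduction}
Mini-batch sampling makes stochastic gradient descent (SGD) a random process, whose drift and covariance both depend on the data~\cite{Li2017,Mandt2017}.
Kobayashi and Dechant~\cite{KD} recently asked how fast this process can transfer information about a data-generating parameter $Z$ to the weights $\theta$.
They bounded the growth of the Fisher information by the sum of a drift budget and a noise budget, and showed that the drift budget is attained in linear regression.
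They also proposed that the noise budget represents a second channel of learning.
In their example, however, it left no visible trace in the information flow, which they related to the convexity of the loss.
This raises a question: can a network ever spend its noise budget, and if so, which part of it?

The difficulty is one of storage.
Information about a covariance is contained in the squares of the individual updates, while the weights only add the updates up.
A possible memory for the squares is suggested by the study of symmetries in learning.
Many architectures have charges that gradient flow conserves~\cite{Du2018}, and these can be counted using Lie brackets~\cite{Marcotte2023}.
A finite step changes a charge by a term quadratic in the gradient~\cite{Kunin2021,Liu2026,Yi2026}.
The resulting drift balances layers~\cite{Ziyin2024} and lowers the effective learning rate of normalized networks~\cite{Wu2018,Arora2019,Li2020}, and label noise produces a similar drift along general manifolds of minima~\cite{Blanc2020,Li2022}.
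These works describe where the weights move, but not what can be inferred from them.
Statistical limits on estimating covariances from SGD, in turn, concern an observer of the whole trajectory~\cite{Belomestny2026}.

In this Letter, we calculate how much of the noise information remains in the current weights.
We first identify a \emph{charge information budget}, which is a projection of the noise budget, and show that it replaces the latter in a sharp speed limit.
We then compare three parametrizations of linear regression.
Finally, we find the exact long-time acquisition rate of scale-invariant networks, and give an example in which SGD saturates the bound of Ref.~\cite{KD} through the noise alone.

\sectionprl{Learning with degenerate noise}
We use the Gaussian one-step kernel of Ref.~\cite{KD}, with learning rate $\varepsilon$,
\begin{equation}\label{eq:chain}
\theta_{k+1}=\theta_k+\varepsilon\,[a_Z(\theta_k)+B_Z(\theta_k)\xi_k].
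\end{equation}
Here $\theta_k\in\R^d$, the $\xi_k$ are independent standard Gaussian vectors in $\R^r$, and $D_Z=B_ZB_Z^\top$ is the gradient covariance.
We allow $r<d$, because the sample gradients of a network with a continuous symmetry span only a subspace.
Specifically, we assume that $a_Z$ and $D_Z$ are smooth in $\theta$ and in the scalar $Z$, on an open set of weights that the process almost surely never leaves.
The range $T_\theta$ of $D_Z(\theta)$ has dimension $r$, contains $a_Z(\theta)$, and does not depend on $Z$.
The distribution of $\theta_0$ does not depend on $Z$ either.
We drop the subscript $Z$ from now on.

The score of the trajectory is $S_n=\sum_{k<n}s(\theta_k,\xi_k)$, with
\begin{equation}\label{eq:score}
s=\beta\cdot\xi+\tfrac12(\xi^\top\mathsf E\,\xi-\tr\mathsf E).
\end{equation}
Here $\beta=B^+\partial_Za$ and $\mathsf E=B^+(\partial_ZD)B^{+\top}$, where $B^+$ is the pseudoinverse.
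The Fisher information of the weights is
\begin{equation}
\F_n\coloneqq\big\langle\E[S_n|\theta_n]^2\big\rangle .
\end{equation}
This is the usual $\langle(\partial_Z\log p_n)^2\rangle$, written in a form that also covers singular distributions.
We write $\F_b^\varepsilon(\theta)$ for the information after $b$ steps from a given point $\theta$.
The speed limit of Ref.~\cite{KD} reads
\begin{equation}\label{eq:KD}
\F_{n+1}-\F_n\le\langle\I^{\rm drift}+\I^{\rm noise}\rangle_n,
\end{equation}
with $\I^{\rm drift}=|\beta|^2$ and $\I^{\rm noise}=\frac12\|\mathsf E\|_{\rm F}^2$.
We assume that $\I^{\rm drift}+\I^{\rm noise}$ is bounded by a constant $\bar\I$.

\sectionprl{Charge information budget}
Let $N_\theta$ be the orthogonal complement of $T_\theta$.
No single step moves the weights along $N_\theta$, but successive steps do, because $T_\theta$ turns.
For $\nu\in N_\theta$ and vector fields $U,V$ taking values in $T$, define
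\begin{equation}
M_\nu(U,V)\coloneqq\nu\cdot(U\cdot\nabla)V .
\end{equation}
This depends only on the values of $U$ and $V$ at $\theta$, since it equals $\nu^\top[(U\cdot\nabla)P]V$, where $P$ is the orthogonal projector onto $T$.
We write $M_\nu(Bq,Bq')=q^\top(\mathsf S_\nu+\mathsf A_\nu)q'$, with $\mathsf S_\nu$ symmetric and $\mathsf A_\nu$ antisymmetric.

The antisymmetric part measures the Lie bracket, as $M_\nu(U,V)-M_\nu(V,U)=\nu\cdot[U,V]$.
We call
\begin{equation}
N^0_\theta\coloneqq\{\nu\in N_\theta:\mathsf A_\nu=0\}
\end{equation}
the space of \emph{charge directions}.
They are infinitesimal conservation laws, which are orthogonal to the gradients and to their first brackets.
An actual conservation law is a function $Q$ with $\nabla Q\in N$ everywhere.
Differentiating $V\cdot\nabla Q=0$ gives $M_{\nabla Q}=-\nabla^2Q$ on $T$, so $\nabla Q$ is a charge direction.

Let $\Pi$ be the orthogonal projection, in the Frobenius inner product, onto $\{\mathsf S_\nu:\nu\in N^0_\theta\}$.
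We define
\begin{equation}\label{eq:charge}
\I^{\rm charge}\coloneqq\tfrac12\|\Pi\mathsf E\|_{\rm F}^2\le\I^{\rm noise},
\end{equation}
and set $\C\coloneqq\I^{\rm drift}+\I^{\rm charge}$.
We call $\theta$ \emph{regular} if $M_\nu\ne0$ for every nonzero $\nu\in N_\theta$ and $\dim N^0$ is constant near $\theta$.
The first condition means that every direction is reached at first or second order in $\varepsilon$.

If $T+[T,T]$ has constant rank and is closed under brackets, the Frobenius theorem provides local conservation laws $Q_i$ whose gradients form a basis of $N^0$~\cite{Marcotte2023}.
At a regular point, we then have
\begin{equation}\label{eq:explicit}
\I^{\rm charge}=\tfrac12\,j^\top\mathsf G^{-1}j,
\end{equation}
where $j_i=\tr(\nabla^2Q_i\,\partial_ZD)$ and $\mathsf G_{il}=\tr(\nabla^2Q_i\,D\,\nabla^2Q_l\,D)$.

\sectionprl{Sharp speed limit}
Our first result gives the information stored over many small steps.
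For every compact set $K$ of regular points, there are constants $b_0$ and $C$ such that, for each $b\ge b_0$ and uniformly on $K$,
\begin{equation}\label{eq:block}
\lim_{\varepsilon\to0}\F_b^\varepsilon(\theta)=b\,\C(\theta)+\mathcal R_b(\theta),\quad 0\le\mathcal R_b\le C .
\end{equation}
Thus, the drift and charge budgets are spent in full.
The rest of the noise budget yields a bounded total, however many steps are taken.

Our second result is the corresponding speed limit, which holds on all time scales.
For every $\delta>0$ there are $\varepsilon_0>0$ and $C_\delta$ such that, for $\varepsilon\le\varepsilon_0$, any initial distribution, and all $n>n'$,
\begin{equation}\label{eq:limit}
\F_n-\F_{n'}\le\sum_{k=n'}^{n-1}\big[\langle\I^{\rm drift}+\I^{\rm charge}\rangle_k+\delta\big]+C_\delta .
\end{equation}
Outside $K$, the quantity being averaged is to be replaced by $\bar\I$.
By Eq.~\eqref{eq:block}, no continuous budget that is smaller at an interior point of $K$ can satisfy this inequality.

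The mechanism is seen by expanding the displacement after $b$ steps.
Let $q_k=B^+a+\xi_k$ be the whitened steps, with coefficients frozen at $\theta$.
Along $T_\theta$, the displacement is $\varepsilon BG$ to leading order, where $G=\sum_kq_k$.
Along $\nu\in N_\theta$, it is $\varepsilon^2Y_\nu$, where
\begin{equation}\label{eq:Y}
Y_\nu=\tfrac12G^\top\mathsf S_\nu G-\tfrac12\sum_kq_k^\top\mathsf S_\nu q_k+\sum_{j<k}q_j^\top\mathsf A_\nu q_k .
\end{equation}
This is the familiar splitting of an iterated sum into a quadratic variation and a L\'evy area~\cite{Lopusanschi2017}.
The second term records the squared updates, and fluctuates on the scale $\sqrt b$.
The area fluctuates on a scale of at least $b$, so it hides this record unless $\mathsf A_\nu=0$.
The End Matter and the Supplementary Material turn this observation into a proof of Eqs.~\eqref{eq:block} and \eqref{eq:limit}.

If $D$ is invertible, there are no charge directions.
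The noise budget then drops out of Eq.~\eqref{eq:limit}, whether or not the loss is convex.
The noise channel therefore needs directions in which there is no noise.

\sectionprl{Three parametrizations of linear regression}
Consider data $y=\alpha\cdot x+\eta$ and a model $f_\theta(x)=w(\theta)\cdot x$ trained with the squared loss.
Each mini-batch contains $m$ inputs with a fixed, invertible second-moment matrix $\Sigma$, and fresh label noise $\eta\sim\mathcal N(0,\sigma^2)$.
Then SGD has exactly the form of Eq.~\eqref{eq:chain}, with no Gaussian approximation.
We take $Z=\sigma^2$, for which $\I^{\rm drift}=0$ and $\I^{\rm noise}=r/(2\sigma^4)$.

For $w=\theta$, the weights given $\theta_0$ are Gaussian, with covariance proportional to $\sigma^2$ and mean independent of it.
Hence, at all times,
\begin{equation}\label{eq:linear}
\F_n\le d/(2\sigma^4).
\end{equation}
The whole run stores at most the noise budget of one step.

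For $w=(\theta_1,\theta_2+\theta_1\theta_3)$, the loss has a curve of global minima.
The space $T$ is spanned by $(1,0,0)$ and $(\theta_3,1,\theta_1)$, whose bracket $(0,0,1)$ lies outside it.
Every point is regular, and $\I^{\rm charge}=0$.
A flat direction is therefore not enough.

For the diagonal network $w_i=\theta_i\theta_i'$, the $r$ quantities $Q_i=\theta_i^2-\theta_i'^2$ are conserved, and points where none of them vanishes are regular.
Each $Q_i$ records the square of the $i$th component of the gradient with respect to $w$.
Equation~\eqref{eq:explicit} gives
\begin{equation}
\I^{\rm charge}=\frac{\mathbf 1^\top(\mathsf R\circ\mathsf R)^{-1}\mathbf 1}{2\sigma^4},
\end{equation}
where $\mathsf R$ is the correlation matrix of $\Sigma$ and $\circ$ is the entrywise product.
For uncorrelated inputs, this is the entire noise budget.
For a common correlation $c$, it is the fraction $1/[1+(r-1)c^2]$ of that budget.

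\sectionprl{Scale-invariant networks}
Equation~\eqref{eq:block} concerns small steps from a known point.
We now show that acquisition through a charge can persist indefinitely, with neither restriction.

Let $d\ge2$, $\theta_0\ne0$, $T_\theta=\theta^\perp$, and $a=-\nabla L$.
Assume that $L(c\theta)=L(\theta)$ and $D(c\theta)=c^{-2}D(\theta)$ for $c>0$, as happens when the weights are normalized before use.
The charge is $|\theta|^2$, and every point is regular.
Assume also that all critical points of $L$ on the unit sphere are nondegenerate; there may be several local minima.
On the sphere, let $\mu\coloneqq\tr D$.
At a local minimum with Hessian $H$, define $v\coloneqq H^{-1}\nabla\mu$ and
\begin{equation}\label{eq:muV}
\dot\mu\coloneqq\partial_Z\mu+v\cdot\partial_Za,\quad
\mathcal V\coloneqq2\tr D^2+v^\top Dv .
\end{equation}
Here $\dot\mu$ is the total derivative of $\mu$, including the shift of the minimum with $Z$.

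Our third result is that, for every $\varepsilon>0$ and every initial distribution, $\theta_n/|\theta_n|$ converges almost surely to a local minimum and
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac{\F_n}{n}=\left\langle\frac{\dot\mu^2}{\mathcal V}\right\rangle .
\end{equation}
The average is over the minimum that is reached.
Unless $\dot\mu$ vanishes, the weights keep acquiring information at a constant average rate, although the function they represent converges.

The information is carried by the norm.
It is known that $|\theta_n|^4/(2\varepsilon^2)$ accumulates the squared gradients~\cite{Wu2018,Arora2019,Li2020}, so that it grows like $n\mu$.
We show that $\mathcal V$ is its variance per step, and that nothing else in the weights contributes to the rate.
The term $v^\top Dv$ arises because the norm also records the time average of the direction, as in Polyak--Ruppert averaging~\cite{Polyak1992}.
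If $\partial_Za$ and $\nabla\mu$ vanish at the minima, Eq.~\eqref{eq:rate} reduces to
\begin{equation}
\lim_{n\to\infty}\frac{\F_n}{n}=\left\langle\frac{(\partial_Z\tr D)^2}{2\tr D^2}\right\rangle=\langle\I^{\rm charge}\rangle .
\end{equation}
The full derivation is given in the Supplementary Material.

\sectionprl{Normalized regression}
We return to the regression problem, now with $w=\theta/|\theta|$, $\Sigma=I$, and $|\alpha|=1$.
On the sphere, $L=-\alpha\cdot w+\mathrm{const}$, and $D$ equals $\sigma^2/m$ times the tangent projector.
Hence $v=0$, and
\begin{equation}\label{eq:saturate}
\lim_{n\to\infty}\frac{\F_n}{n}=\frac{d-1}{2\sigma^4}=\I^{\rm noise}.
\end{equation}
No single increment of $\F_n$ exceeds this value.
The flow is therefore arbitrarily close to the bound \eqref{eq:KD} at all but a vanishing fraction of the steps.
On the same data, the unnormalized model obeys Eq.~\eqref{eq:linear}.

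The information is also easy to read out.
With $\rho_n=|\theta_n|^2/\varepsilon$, the estimator
\begin{equation}\label{eq:estimator}
\hat\sigma^2=\frac{m\,(\rho_n^2-\rho_n)}{2(d-1)n}
\end{equation}
is asymptotically normal around $\sigma^2$, with variance $2\sigma^4/[(d-1)n]$.
For $m=d$, one batch of labels carries Fisher information $d/(2\sigma^4)$.
The final norm alone thus retains the fraction $1-1/d$ of the information about $\sigma^2$ in the entire training stream.

This example also shows why we use the discrete kernel.
In the continuous-time equation $\mathrm d\theta=a\,\mathrm dt+\sqrt{\varepsilon D}\,\mathrm dW$, It\^o's formula gives $|\theta_t|^4=|\theta_0|^4+2\varepsilon\mu t$ without any fluctuation.
From a known initial norm, that equation would reveal $\sigma^2$ exactly.

\sectionprl{Discussion}
We have found that the noise budget of Ref.~\cite{KD} can be spent, and that the geometry of the parametrization decides how much of it.
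Charges store quadratic statistics of the gradients, and the other directions do not.
Two models that fit the same data equally well can consequently retain very different information about them.
A released checkpoint of a normalized model may, for instance, determine the noise level of its training labels with nearly the precision of the labels themselves.

Our results assume Gaussian updates with fresh noise at each step.
Equations~\eqref{eq:block} and \eqref{eq:limit} also require regular points, which in particular need $d-r\le r^2$.
We have not treated directions that are first reached at third or higher order in $\varepsilon$.
Equation~\eqref{eq:rate} applies to a single scale-invariant block without weight decay.
Since weight decay gradually erases a charge, we expect it to replace linear growth by a finite memory, whose capacity remains to be determined.

\clearpage
\section*{End Matter}

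\sectionprl{From blocks to the speed limit}
We use the chain rule of Refs.~\cite{Zamir1998,KD} over $b$ steps at a time.
By the Markov property,
\begin{multline}
\E[S_{n+b}|\theta_n,\theta_{n+b}]=\E[S_n|\theta_n]\\+\E[S_{n+b}-S_n|\theta_n,\theta_{n+b}].
\end{multline}
The second term has mean zero given $\theta_n$, so the two terms are orthogonal.
Conditioning on $\theta_{n+b}$ alone can only reduce the mean square, and therefore
\begin{equation}\label{eq:chainrule}
\F_{n+b}\le\F_n+\langle\F_b^\varepsilon(\theta_n)\rangle .
\end{equation}
Taking $b=1$ gives Eq.~\eqref{eq:KD}, and hence $\F_b^\varepsilon\le b\bar\I$.

Now cover the steps from $n'$ to $n$ by blocks of length $b$ that start in a fixed residue class modulo $b$.
At most $2b$ single steps are left over.
Applying Eq.~\eqref{eq:chainrule} and averaging over the $b$ residue classes gives
\begin{equation}\label{eq:average}
\F_n-\F_{n'}\le2b\bar\I+\frac1b\sum_{k=n'}^{n-1}\langle\F_b^\varepsilon(\theta_k)\rangle .
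\end{equation}
Choose $b\ge b_0$ with $C/b\le\delta/2$.
By Eq.~\eqref{eq:block}, $\F_b^\varepsilon/b\le\C+\delta$ on $K$ for small $\varepsilon$.
This proves Eq.~\eqref{eq:limit} with $C_\delta=2b\bar\I$.

\sectionprl{Convergence of image measures}
We need the following fact, whose first half is a standard result on images of measures~\cite{ABP1999}.
Let $\mathbb P$ be a standard Gaussian measure, and let $X^j\to X$ be maps into $\R^d$ that converge in $C^1$ on every compact set.
Suppose that $\nabla X$ has rank $d$ almost everywhere.
Then, for $f\in L^1$, the image of $f\mathbb P$ under $X^j$ converges in total variation to its image under $X$.
For $f\in L^2$,
\begin{equation}\label{eq:image}
\|\E[f|X^j]\|_2\to\|\E[f|X]\|_2 .
\end{equation}

To see this, complete $X$ by some of the coordinates to a diffeomorphism on a small ball around a point of full rank.
For large $j$, the same coordinates complete $X^j$, and the inverses converge in $C^1$.
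The change-of-variables formula gives the first claim for continuous $f$ supported inside such a ball.
These functions span a dense subspace of $L^1$, and taking images is a contraction, so the first claim holds in general.

If $|f|\le c$, then $\|\E[f|X]\|_2^2=\int\dot p^2/p$, where $p$ and $\dot p$ are densities of the images of $\mathbb P$ and $f\mathbb P$.
The function $\dot p^2/p$ is Lipschitz on the cone $|\dot p|\le cp$, which gives Eq.~\eqref{eq:image} for bounded $f$.
Truncation extends it to $L^2$.

\sectionprl{Small-step limit}
Fix $\theta\in K$, and choose $B$ and a basis $\nu_i$ of $N$ smoothly near $\theta$.
The $k$th step is $\varepsilon V_k(\theta_k)$, where the field $V_k=a+B\xi_k$ takes values in $T$.
For $\nu\in N_\theta$, we have $\nu\cdot V_k(\theta)=0$, and so
\begin{equation}
\nu\cdot V_k(\theta_k)=\varepsilon\sum_{j<k}M_\nu(V_j,V_k)+O(\varepsilon^2).
\end{equation}
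Observing $\theta_b$ is equivalent to observing
\begin{equation}
X^\varepsilon=\big(\varepsilon^{-1}B^+(\theta_b-\theta),\ \varepsilon^{-2}\nu_i\cdot(\theta_b-\theta)\big).
\end{equation}
For bounded noise and small $\varepsilon$, $\theta_b$ is smooth in $\varepsilon$, $\theta$, and $\xi=(\xi_0,\dots,\xi_{b-1})$.
The expansion above shows that $X^\varepsilon$ extends smoothly to $\varepsilon=0$, with value $X^0=(G,Y_{\nu_i})$ given by Eq.~\eqref{eq:Y}.
In Sec.~\ref{sec:S1} we show that $\nabla X^0$ has rank $d$ almost everywhere for $b\ge b_0$.

Let $\varepsilon\to0$ along starting points that tend to $\theta$.
Since the budgets are bounded, $S_b$ converges in $L^2$ to $S=\sum_ks(\theta,\xi_k)$.
By Eq.~\eqref{eq:image}, $\F_b^\varepsilon$ converges to $\|\E[S|X^0]\|_2^2$.
As the starting points were arbitrary, the convergence is uniform on $K$.

Finally, set $\mathsf E^\perp=\mathsf E-\Pi\mathsf E$ and write $S=S^\parallel+S^\perp$, where
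\begin{equation}\label{eq:Sperp}
S^\perp=\tfrac12\sum_k(\xi_k^\top\mathsf E^\perp\xi_k-\tr\mathsf E^\perp).
\end{equation}
The two parts are orthogonal, and $\|S^\parallel\|_2^2=b\,\C$.
Moreover, $\Pi\mathsf E=\mathsf S_\nu$ for some $\nu$ with $\mathsf A_\nu=0$.
Equation~\eqref{eq:Y} then expresses $S^\parallel$ as a polynomial in $G$ and $Y_\nu$.
It follows that
\begin{equation}
\|\E[S|X^0]\|_2^2=b\,\C+\|\E[S^\perp|X^0]\|_2^2 .
\end{equation}
The last term is $\mathcal R_b$, which we bound in Sec.~\ref{sec:S1}.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\large\bf Supplementary Material for\\ ``Conservation laws set the speed limit for learning from gradient noise''}
\end{center}

\section{Bound on the remainder}\label{sec:S1}
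We prove that $\mathcal R_b\le C$ by Gaussian integration by parts, following the standard scheme of Malliavin calculus~\cite{Nualart2006}.
In this section, positive constants $c$ and $C$ are independent of $b$ and of $\theta\in K$.
If $r=d$, then $X^0=G$ is Gaussian and $\mathcal R_b=\frac12\|\mathsf E\|_{\rm F}^2$, so we assume $r<d$.

\subsection{Reduction to quadratic forms}
Let $\mathsf J$ be the $b\times b$ matrix with $\mathsf J_{jk}=\operatorname{sgn}(k-j)$.
With $q=\mathbf 1\otimes B^+a+\xi\in\R^b\otimes\R^r$, Eq.~\eqref{eq:Y} reads
\begin{equation}
Y_\nu=\tfrac12G^\top\mathsf S_\nu G+\tfrac12q^\top\mathsf K_\nu q,\qquad
\mathsf K_\nu=\mathsf J\otimes\mathsf A_\nu-I\otimes\mathsf S_\nu .
\end{equation}
The matrix $\mathsf K_\nu$ is symmetric.
Let $\pi_0$ project $\R^b$ onto the orthogonal complement of $\mathbf 1$ and $\mathsf J\mathbf 1$, which has dimension $b-2$.
Set $\pi=\pi_0\otimes I$ and $\xi_{\rm low}=\xi-\pi\xi$.
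Since $\pi\mathsf K_\nu(\mathbf 1\otimes B^+a)=0$, both $G$ and $Y_\nu-\frac12\xi^\top\mathsf K_\nu\xi$ are functions of $\xi_{\rm low}$.

Choose an orthonormal basis $\nu_i$ of $N_\theta$ that starts with a basis of $N_\theta^0$, and define
\begin{equation}
\mathsf K_i=\begin{cases}b^{-1/2}\mathsf K_{\nu_i},&\nu_i\in N^0_\theta,\\ b^{-1}\mathsf K_{\nu_i},&\nu_i\perp N^0_\theta,\end{cases}
\qquad W_i=\tfrac12\xi^\top\mathsf K_i\xi,\qquad
\Gamma_{ij}=(\pi\mathsf K_i\xi)\cdot(\pi\mathsf K_j\xi).
\end{equation}
Then $\|\mathsf K_i\|_{\rm F}\le C$.
Moreover, $X^0$ is a function of $(\xi_{\rm low},W)$, and this function is a submersion.
It therefore suffices to bound $\|\E[S^\perp|\xi_{\rm low},W]\|_2$ and to show that $\Gamma$ is almost surely invertible.
The latter gives the rank condition used in the End Matter.

\subsection{Nondegeneracy}
We claim that $\E\|\Gamma^{-1}\|^8\le C$ for $b\ge b_0$.
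For a unit vector $\lambda$, write $\sum_i\lambda_i\nu_i=\nu^0+\nu'$, with $\nu^0\in N^0_\theta$ and $\nu'\perp N^0_\theta$.
Set $\mathsf K(\lambda)=\sum_i\lambda_i\mathsf K_i$ and $\tilde\nu=\nu^0+b^{-1/2}\nu'$.
Regularity and compactness give $\|\mathsf A_{\nu'}\|_{\rm F}\ge c|\nu'|$ and $\|\mathsf S_{\nu^0}\|_{\rm F}\ge c|\nu^0|$.
Together with $\|\mathsf S_{\nu'}\|_{\rm F}\le C|\nu'|$, these imply
\begin{equation}\label{eq:coercive}
\|\mathsf A_{\nu'}\|_{\rm F}^2+\|\mathsf S_{\tilde\nu}\|_{\rm F}^2\ge c .
\end{equation}

The matrix $\mathsf J$ is the sum of the first $b-1$ powers of the cyclic shift with one sign reversed, whose $b$th power is $-I$.
Its eigenvalues are therefore $\mathrm i\kappa_l$, where $\kappa_l=\cot[(2l-1)\pi/(2b)]$ and $l=1,\dots,b$.
Diagonalizing $\mathsf J$ splits $\mathsf K(\lambda)$ into Hermitian blocks, with
\begin{equation}
\mathsf K^{(l)}=\mathrm i\frac{\kappa_l}{b}\mathsf A_{\nu'}-\frac{1}{\sqrt b}\mathsf S_{\tilde\nu},\qquad
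\|\mathsf K^{(l)}\|_{\rm F}^2=\frac{\kappa_l^2}{b^2}\|\mathsf A_{\nu'}\|_{\rm F}^2+\frac1b\|\mathsf S_{\tilde\nu}\|_{\rm F}^2 .
\end{equation}
Fix an integer $p$, let $p'=p+2r$, and take $b\ge4(p'+1)$.
Deleting the $p'$ largest singular values of $\mathsf K(\lambda)$ leaves at least $b/2$ blocks untouched.
One of these has $l\le p'+1$, and hence $\kappa_l/b\ge1/(4p'+2)$.
By Eq.~\eqref{eq:coercive}, the squares of the remaining singular values sum to at least some $c_p>0$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the squared singular values of $\pi\mathsf K(\lambda)$.
This matrix differs from $\mathsf K(\lambda)$ by a matrix of rank at most $2r$, so $\sum_{j\ge p}\tau_j\ge c_p$.
By monotonicity, the $\tau_j$ in each residue class modulo $p$ sum to at least $c_p/p$.
Since $\lambda^\top\Gamma\lambda=|\pi\mathsf K(\lambda)\xi|^2$, we obtain
\begin{equation}
\E\,\ee^{-t\lambda^\top\Gamma\lambda}=\prod_j(1+2t\tau_j)^{-1/2}\le(1+2tc_p/p)^{-p/2}.
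\end{equation}
Taking $t=1/x$ gives $\mathbb P(\lambda^\top\Gamma\lambda\le x)\le C_px^{p/2}$.

For $x<1$, take an $x^2$-net of the unit sphere with at most $Cx^{-2(d-r)}$ points.
If $\tr\Gamma\le1/x$ and $\Gamma$ has an eigenvalue at most $x$, some point of the net satisfies $\lambda^\top\Gamma\lambda\le3x$.
Thus
\begin{equation}
\mathbb P(\|\Gamma^{-1}\|\ge1/x)\le\mathbb P(\tr\Gamma>1/x)+C_p\,x^{p/2-2(d-r)} .
\end{equation}
The quantity $\tr\Gamma$ is a nonnegative Gaussian quadratic form with bounded mean, so each of its moments is bounded.
Choosing $p>4(d-r)+16$ proves the claim.

\subsection{Integration by parts}
For a smooth vector field $u(\xi)$ of polynomial growth, together with its derivative, let $\nabla^*u=\xi\cdot u-\operatorname{div}u$.
Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\varphi\,\nabla^*u]=\E[u\cdot\nabla\varphi],\qquad
\E(\nabla^*u)^2\le\E|u|^2+\E\|\nabla u\|_{\rm F}^2 .
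\end{equation}
Take $h=\frac12(\pi_0\otimes\mathsf E^\perp)\xi$.
Then $S^\perp-\nabla^*h$ is a centered quadratic form in $\xi_{\rm low}$, with variance $\|\mathsf E^\perp\|_{\rm F}^2\le C$.
The field $h$ leaves $\xi_{\rm low}$ fixed, and changes $W_i$ at the rate
\begin{equation}
\dot W_i\coloneqq h\cdot\nabla W_i=\tfrac12\xi^\top(\pi_0\otimes\mathsf E^\perp)\mathsf K_i\,\xi .
\end{equation}
The matrix in this form has bounded Frobenius norm, so $\dot W_i$ has bounded variance.
Because $\tr(\mathsf E^\perp\mathsf A_\nu)=0$, its mean is
\begin{equation}
\E\dot W_i=-\frac{b-2}{2}\tr(\mathsf E^\perp\mathsf S_{\nu_i})\times
\begin{cases}b^{-1/2},&\nu_i\in N^0_\theta,\\ b^{-1},&\nu_i\perp N^0_\theta.\end{cases}
\end{equation}
In the first case, the trace vanishes by the definition of $\mathsf E^\perp$.
In the second, the mean is bounded because of the normalization by $b$; this is where the area hides the signal.
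Consequently, each moment of $\dot W_i$, $|\nabla\dot W_i|$, and $|\mathsf K_i\xi|$ is bounded.

For $t>0$, define
\begin{equation}
u_t=\sum_{i,j}\dot W_i\,[(\Gamma+t)^{-1}]_{ij}\,\pi\mathsf K_j\xi .
\end{equation}
Both $|u_t|$ and $\|\nabla u_t\|_{\rm F}$ are at most $(1+\|\Gamma^{-1}\|)^2$ times a fixed polynomial in the quantities just listed.
The Cauchy--Schwarz inequality and Eq.~\eqref{eq:ibp} give $\|\nabla^*u_t\|_2\le C$, uniformly in $t$.
The field $u_t$ also leaves $\xi_{\rm low}$ fixed, and $u_t\cdot\nabla W=\Gamma(\Gamma+t)^{-1}\dot W\to\dot W$ in $L^1$ as $t\to0$.
Hence, for every $C^1$ function $\varphi(\xi_{\rm low},W)$ with compact support,
\begin{equation}
|\E[\varphi\,\nabla^*h]|=\lim_{t\to0}|\E[\varphi\,\nabla^*u_t]|\le C\|\varphi\|_2 .
\end{equation}
It follows that $\|\E[S^\perp|\xi_{\rm low},W]\|_2\le C$, which completes the proof of Eq.~\eqref{eq:block}.

\section{Long-time rate in scale-invariant networks}
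Write $\omega_k=\theta_k/|\theta_k|$, $\rho_k=|\theta_k|^2/\varepsilon$, and $\gamma_k=1/\rho_k$.
Let $g_k=a_k+\zeta_k$, with $a_k=a(\omega_k)$ and $\zeta_k=B(\omega_k)\xi_k$.
Since $g_k\perp\omega_k$, the update takes the form found in Refs.~\cite{Wu2018,Arora2019},
\begin{equation}\label{eq:polar}
\omega_{k+1}=\frac{\omega_k+\gamma_kg_k}{|\omega_k+\gamma_kg_k|},\qquad
\rho_{k+1}=\rho_k+\gamma_k|g_k|^2 .
\end{equation}
Asymptotic statements about trajectories below hold almost surely, and $\tilde O$ allows powers of logarithms.
We repeatedly use that a square-integrable martingale whose conditional variances sum to $A_n$ is $o(A_n)+O(1)$~\cite{Williams1991}.

\subsection{Convergence of the direction}
The conditional mean of $|g_k|^2$ lies between two positive constants, and its conditional variance is bounded.
Hence $\sum_{k<n}|g_k|^2$ is of exact order $n$.
Gaussian tails give $|g_k|=\tilde O(1)$.
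Squaring the second relation in Eq.~\eqref{eq:polar} first gives $\gamma_k=O(k^{-1/2})$, and then
\begin{equation}\label{eq:rho}
\tfrac12\rho_n^2=\sum_{k<n}|g_k|^2+\tilde O(1).
\end{equation}
In particular, $\rho_n$ is of exact order $\sqrt n$, and $\sum_k\gamma_k^3<\infty$.

Extend a smooth function $\phi$ on the sphere so that it is constant on rays.
As $|\omega_k+tg_k|\ge1$ for all $t$, Taylor's formula holds with a uniform remainder,
\begin{equation}\label{eq:taylor}
\phi(\omega_{k+1})-\phi(\omega_k)=\gamma_kg_k\cdot\nabla\phi+\tfrac12\gamma_k^2\,g_k^\top(\nabla^2\phi)g_k+O(\gamma_k^3|g_k|^3).
\end{equation}
Let $\Phi$ be either $L$ or $L+c|a|^2$, with $c>0$ so small that $a\cdot\nabla\Phi\le-\frac12|a|^2$.
Let $\psi$ be a smooth function supported in a compact interval that contains none of the finitely many critical values of $L$.
Set $\phi=\int_{-\infty}^\Phi\psi^2$.
Where $\psi(\Phi)\ne0$, $|a|$ is bounded below, and $\|\nabla^2\phi\|\le C|\psi(\Phi)|$ on the whole sphere.
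The conditional mean of Eq.~\eqref{eq:taylor} is therefore at most
\begin{equation}
-c'\gamma_k\psi^2+C\gamma_k^2|\psi|+C\gamma_k^3\le C'\gamma_k^3 .
\end{equation}
A nonnegative process whose conditional mean increments have an almost surely summable, nonnegative, adapted upper bound converges~\cite{Robbins1971}.
Thus $\phi(\omega_k)$ converges.
Using countably many $\psi$, we see that $\Phi(\omega_k)$ cannot oscillate across any interval.
Hence both $L(\omega_k)$ and $|a_k|^2$ converge.

Equation~\eqref{eq:taylor} also gives $L(\omega_n)=-\sum_{k<n}\gamma_k|a_k|^2+\tilde O(1)$.
Since $L$ is bounded and $\sum_{k<n}\gamma_k$ is of order $\sqrt n$, we must have $a_k\to0$.
The steps of $\omega_k$ tend to zero and the critical points are isolated, so $\omega_k$ converges to a critical point $\omega_\infty$.

\subsection{Fluctuations of the norm}
We work on the event that $\omega_\infty$ equals a given critical point $\omega_*$, and mark values there by an asterisk.
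By Eq.~\eqref{eq:rho}, $\rho_n^2/n\to2\mu_*$.
Hence $\sum_{k<n}\gamma_k=\ell_n+o(\sqrt n)$, where $\ell_n=\sqrt{2n/\mu_*}$.

If $\phi(\omega_*)=0$, summation by parts, as in Ref.~\cite{Polyak1992}, gives
\begin{equation}
\sum_{k<n}\rho_k[\phi(\omega_{k+1})-\phi(\omega_k)]
=\rho_n\phi(\omega_n)-\rho_0\phi(\omega_0)-\sum_{k<n}(\rho_{k+1}-\rho_k)\phi(\omega_{k+1})=o(\sqrt n).
\end{equation}
We insert Eq.~\eqref{eq:taylor} and replace the quadratic terms by their conditional means, with an error $\tilde O(1)$.
The result is
\begin{equation}\label{eq:identity}
\sum_{k<n}(a_k+\zeta_k)\cdot\nabla\phi(\omega_k)=-\tfrac12\tr[D_*\nabla^2\phi(\omega_*)]\,\ell_n+o(\sqrt n).
\end{equation}

Let $e$ be the projection of $\omega$ onto $\omega_*^\perp$, so that $a=-He+O(|e|^2)$ near $\omega_*$.
Take $\phi=e^\top Ae$, with $A$ symmetric.
The conditional variances of the martingale part sum to $O(\sum_{k<n}|e_k|^2)$, and so
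\begin{equation}\label{eq:quadratic}
\sum_{k<n}e_k^\top(HA+AH)e_k=\tr(D_*A)\,\ell_n+o\Big(\sqrt n+\sum_{k<n}|e_k|^2\Big).
\end{equation}
The choice $A=H^{-1}/2$ shows that $\sum_{k<n}|e_k|^2=O(\sqrt n)$.
If $H$ had a negative eigenvalue, the projector onto a corresponding eigenvector would make the left side nonpositive and the right side eventually positive.
Thus $\omega_*$ is a local minimum, and $A\mapsto HA+AH$ is onto.
Consequently, every smooth $\chi$ that vanishes at $\omega_*$ together with its gradient satisfies
\begin{equation}\label{eq:chi}
\sum_{k<n}\chi(\omega_k)=c_\chi\sqrt n+o(\sqrt n),
\end{equation}
with a deterministic constant $c_\chi$.

Since $Hv=\nabla\mu$, this applies to $\chi=|a|^2+\mu-\mu_*+v\cdot a$.
We can write
\begin{equation}
|g_k|^2=\mu_*+\chi(\omega_k)-v\cdot g_k+2a_k\cdot\zeta_k+t_k,\qquad
t_k\coloneqq|\zeta_k|^2-\mu(\omega_k)+v\cdot\zeta_k .
\end{equation}
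The sum of $a_k\cdot\zeta_k$ is $o(\sqrt n)$, because its conditional variances sum to $O(\sqrt n)$.
The sum of $v\cdot g_k$ is given by Eq.~\eqref{eq:identity} with $\phi=v\cdot\omega$.
Equations~\eqref{eq:rho} and \eqref{eq:chi} now yield
\begin{equation}\label{eq:norm}
\tfrac12\rho_n^2=n\mu_*+c_*\sqrt n+\sum_{k<n}t_k+o(\sqrt n),
\end{equation}
where $c_*$ depends only on $\omega_*$.

In normalized regression, $H=I$ and $v=0$.
Equation~\eqref{eq:quadratic} then gives $c_*\sqrt n=\mu_*\ell_n/2=\rho_n/2+o(\sqrt n)$.
The $t_k$ are independent centered $\chi^2_{d-1}$ variables multiplied by $\sigma^2/m$.
The central limit theorem gives the stated behavior of the estimator \eqref{eq:estimator}.

\subsection{Lower bound}
Define $\tilde S_n=\sum_{k<n}(\dot\mu/\mathcal V)\,t_k$.
In the $k$th term, the constants $\dot\mu$, $\mathcal V$, and $v$ are taken at the local minimum nearest to $\omega_k$.
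This is a martingale, and the chosen minimum is eventually $\omega_\infty$.
The conditional variance of $t_k$ tends to $\mathcal V$.
By Eq.~\eqref{eq:score}, its conditional covariance with the one-step score is $\tr\partial_ZD+v\cdot\partial_Za$, which tends to $\dot\mu$.
Dominated convergence gives
\begin{equation}
\frac1n\E\tilde S_n^2\to\left\langle\frac{\dot\mu^2}{\mathcal V}\right\rangle,\qquad
\frac1n\E[S_n\tilde S_n]\to\left\langle\frac{\dot\mu^2}{\mathcal V}\right\rangle .
\end{equation}
By Eq.~\eqref{eq:norm}, $\tilde S_n$ differs from a function of $\theta_n$ by $o(\sqrt n)$ almost surely.
By Burkholder's inequality, $\tilde S_n/\sqrt n$ is bounded in $L^4$.
Truncation therefore provides functions $\varphi_n(\theta_n)$ with $\|\varphi_n-\tilde S_n\|_2=o(\sqrt n)$.
We conclude that
\begin{equation}\label{eq:lower}
\F_n\ge2\E[S_n\varphi_n]-\E\varphi_n^2=n\langle\dot\mu^2/\mathcal V\rangle+o(n).
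\end{equation}

\subsection{Rotations of the model}
For the upper bound, we show that a rotation of the model is invisible at order $n$.
Fix an antisymmetric matrix $\Omega$.
The rotated model has coefficients $\ee^{z\Omega}a(\ee^{-z\Omega}\theta)$ and $\ee^{z\Omega}D(\ee^{-z\Omega}\theta)\ee^{-z\Omega}$, and the same spaces $T_\theta$.
Let $S_n^\Omega$ be its trajectory score with respect to $z$ at $z=0$.
We claim that
\begin{equation}\label{eq:invisible}
\|\E[S_n^\Omega|\theta_n]\|_2=o(\sqrt n).
\end{equation}

We first show that
\begin{equation}\label{eq:TV}
d_{\rm TV}(\ee^{z_n\Omega}\theta_n,\theta_n)\to0\quad\text{whenever }z_n=O(n^{-1/2}),
\end{equation}
where $d_{\rm TV}$ is the total variation distance between the two laws.
Fix $b\ge3$ and condition on $\theta_{n-b}$, whose variables we denote by $\omega$, $\rho$, and $\gamma$.
On the half-space $\omega\cdot\theta'>0$, use the coordinates
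\begin{equation}
\gamma^{-1}\big(P_\omega\theta'/|\theta'|,\ |\theta'|^2/\varepsilon-\rho\big),
\end{equation}
where $P_\omega$ projects onto $\omega^\perp$.
This half-space contains both points in Eq.~\eqref{eq:TV} with probability tending to one.
Almost surely, $\omega\to\omega_*$, $\gamma\to0$, and $|z_n|/\gamma$ is eventually bounded by a deterministic constant.
Along a subsequence with $z_n/\gamma\to t$, the coordinates of $\ee^{z_n\Omega}\theta_n$ converge, in $C^1$ on compact sets of the $b$ noise variables, to
\begin{equation}\label{eq:pair}
\big(G+t\Omega\omega_*,\ |G|^2/b+\Xi_b\big).
\end{equation}
Here $G$ is a sum of $b$ independent $\mathcal N(0,D_*)$ vectors, and $\Xi_b$ is their sum of squared deviations from the sample mean.
The coordinates of $\theta_n$ converge to the same pair with $t=0$.
The limiting map has rank $d$ almost everywhere, so both laws converge in total variation by the End Matter.

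The variable $\Xi_b$ is independent of $G$, and is a positive combination of independent $\chi^2_{b-1}$ variables.
Shifting it by $x$ changes its law by at most $C|x|/\sqrt b$.
Shifting $G$ by $t\Omega\omega_*$ changes its law by $O(b^{-1/2})$, and changes $|G|^2/b$ by $O(b^{-1/2})$ in mean.
The laws of the pair \eqref{eq:pair} at $t$ and at $0$ are thus within $Cb^{-1/2}$.
Averaging over $\theta_{n-b}$, and letting first $n$ and then $b$ tend to infinity, proves Eq.~\eqref{eq:TV}.

Now run the original model until step $n_0=\lfloor\sqrt n\rfloor$, and the rotated model from then on, with $z=h/\sqrt n$ for a fixed $h>0$.
This is equivalent to rotating $\theta_{n_0}$ by $\ee^{-z\Omega}$, running the original model, and rotating the endpoint by $\ee^{z\Omega}$.
By Eq.~\eqref{eq:TV} at $n_0$ and at $n$, the law of the endpoint changes by $o(1)$.
The likelihood ratio $\Lambda(z)$ of the two trajectory laws therefore satisfies $\|\E[\Lambda(z)-1|\theta_n]\|_1\to0$.

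We also have $\E|\Lambda''(z)|\le Cn$.
Indeed, $\Lambda''/\Lambda=[(\log\Lambda)']^2+(\log\Lambda)''$.
Under the rotated law, $(\log\Lambda)'$ is a martingale with bounded conditional variances, and $(\log\Lambda)''$ is a sum of at most $n$ terms with bounded absolute means.
Taylor's formula, with $\Lambda'(0)=S_n^\Omega-S_{n_0}^\Omega$, gives
\begin{equation}
\limsup_{n\to\infty}\,n^{-1/2}\big\|\E[S_n^\Omega-S_{n_0}^\Omega|\theta_n]\big\|_1\le Ch .
\end{equation}
Here $h$ is arbitrary, $\|S_{n_0}^\Omega\|_2=o(\sqrt n)$, and $S_n^\Omega/\sqrt n$ is bounded in $L^4$.
Interpolating between $L^1$ and $L^4$ proves Eq.~\eqref{eq:invisible}.

\subsection{Upper bound}
Scale invariance gives $\F_b^\varepsilon(\theta_k)=\F_b^{\gamma_k}(\omega_k)$, and $\gamma_k\to0$.
We apply Eq.~\eqref{eq:block} with $K$ equal to the unit sphere and insert it into Eq.~\eqref{eq:average}.
Letting $n\to\infty$ and then $b\to\infty$ gives
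\begin{equation}\label{eq:first}
\limsup_{n\to\infty}\F_n/n\le\langle\C(\omega_\infty)\rangle,\qquad
\C=(\partial_Za)^\top D^{-1}\partial_Za+\frac{(\partial_Z\mu)^2}{2\tr D^2},
\end{equation}
with the inverse taken on the tangent space.

By Eq.~\eqref{eq:invisible}, replacing $S_n$ by $S_n-S_n^\Omega$ changes $\F_n$ by $o(n)$.
This difference is the score of another smooth scale-invariant family, in which a change of $Z$ is accompanied by the opposite rotation.
Equation~\eqref{eq:first} therefore also holds with the budget $\C_\Omega$ of that family.
At a minimum $\omega_*$, the replacement changes $\partial_Za$ to $p=\partial_Za-H\Omega\omega_*$, and changes $\partial_Z\mu$ to $\partial_Z\mu+\nabla\mu\cdot\Omega\omega_*=\dot\mu-v\cdot p$.
Hence
\begin{equation}
\C_\Omega(\omega_*)=p^\top D^{-1}p+\frac{(\dot\mu-v\cdot p)^2}{2\tr D^2}.
\end{equation}
Every tangent vector $p$ arises from some $\Omega$.
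The choice $p=\dot\mu Dv/\mathcal V$ gives $\C_\Omega(\omega_*)=\dot\mu^2/\mathcal V$.

To treat several minima, we restart the process at step $k$ using Eq.~\eqref{eq:chainrule}.
Given $\theta_k$, we use the generator $\Omega_k$ chosen above for the local minimum nearest to $\omega_k$.
The preceding bound holds from every starting point, and $\F^\varepsilon_{n-k}/n\le\bar\I$.
Fatou's lemma thus gives $\limsup_n\F_n/n\le\langle\C_{\Omega_k}(\omega_\infty)\rangle$.
As $k\to\infty$, the right side tends to $\langle\dot\mu^2/\mathcal V\rangle$.
Together with Eq.~\eqref{eq:lower}, this proves Eq.~\eqref{eq:rate}.

\end{document}
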